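\documentclass{svproc}
\usepackage{amssymb}
\usepackage{amsmath}

\renewcommand{\qed}{\hfill\rule{2mm}{2mm}\medskip}
\renewcommand{\theequation}{\arabic{section}.\arabic{equation}}

\begin{document}
\mainmatter
\title{Approximate MDS Property of Linear Codes\\ via First Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Approximate MDS Property via First Moments}
\institute{}
\maketitle

\begin{abstract}
We give a short first moment proof of Ganesan's theorem on the weight spectrum of linear codes with super-linear field size. For \(1 \leq k < n\) and any prime power \(q \geq 3n,\) we show that all but a fraction \(\frac{1}{n}+2^{-n}\) of the linear \([n,k]_q\)-codes have minimum distance greater than \(n-k-\frac{2n}{\log q}\) and, for every \(w \geq n-k+2,\) have as many words of weight \(w\) as a maximum distance separable (MDS) code, up to a relative error of \(\frac{3n}{q}.\)
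\end{abstract}

\setcounter{equation}{0}
\section{Introduction}\label{intro}
The weight spectrum of an MDS code is determined by its length \(n,\) its dimension \(k\) and the field size \(q\) (MacWilliams and Sloane~\cite{macw}). A random linear code is likely to be exactly MDS only when \(q\) is large compared with \(\binom{n}{k}\) (Appuswamy et al.~\cite{appu}, Qiu~\cite{qiu}). Ganesan~\cite{gan} showed that a far smaller field gives an approximate version: if \(q/n \to \infty,\) \(q = o(n^2)\) and the rate is not too close to \(0\) or \(1,\) then nearly all linear codes have a spectrum close to the MDS spectrum, apart from a window of weights around \(n-k.\) The proof in~\cite{gan}, which is the only earlier one we know, is a second moment argument. It bounds the variance of the number of words of each weight, compares the mean with the alternating sum that gives the MDS spectrum, takes a union bound over the weights and then conditions a random generator matrix on having full rank.

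In this paper, we prove a stronger statement without any of these steps. We count the codewords supported \emph{inside} a set of \(n-k+1\) coordinates, and average over all such sets. This one average controls the spectrum at all larger weights, from above and from below. It is never smaller than its MDS value, and its expectation is only slightly larger, so a single use of Markov's inequality takes the place of concentration.

The tools are classical. Up to normalization, the averages are the binomial moments of Ashikhmin and Barg~\cite{ash}, and the lower bound on them is a form of the Singleton bound (Barg and Ashikhmin~\cite{barg}). Inclusion--exclusion over supports is a standard way to compute the MDS spectrum, and Cheung~\cite{cheung} used inclusion--exclusion to approximate the spectra of other linear codes. For binary codes, Samorodnitsky~\cite{sam} bounded the spectrum from above through the ranks of random sets of coordinates. Our treatment of small weights is the usual union bound, as in~\cite{gan}. What we add is the observation that one binomial moment and its expectation suffice for all the large weights. In Section~\ref{approx_mds}, we state the result, deduce the theorem of~\cite{gan} from it and give the proof.

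\setcounter{equation}{0}
\section{Approximate MDS property via first moments}\label{approx_mds}
Throughout, \(1 \leq k < n\) are integers, \(r := n-k,\) \(q\) is a prime power and logarithms are natural. An \([n,k]_q\)-code is a \(k\)-dimensional subspace \({\mathcal C}\) of \(\mathbb{F}_q^n.\) The \emph{support} of a word is the set of its non-zero positions and its \emph{weight} is the size of the support. We write \(A_w\) for the number of words of weight \(w\) in \({\mathcal C},\) and call \({\mathcal C}\) an MDS code if \(A_1 = \cdots = A_r = 0.\)

MDS codes exist whenever \(q \geq n\): evaluating the polynomials of degree less than \(k\) at \(n\) distinct points of \(\mathbb{F}_q\) gives one, the Reed--Solomon code. Every MDS \([n,k]_q\)-code has exactly
\begin{equation}\label{lam_def}
\lambda_w := \binom{n}{w}(q-1)\sum_{j=0}^{w-r-1}(-1)^j\binom{w-1}{j}q^{w-r-1-j}
\end{equation}
words of weight \(w,\) for \(r+1 \leq w \leq n\) (Chapter~11, Theorem~6, MacWilliams and Sloane~\cite{macw}). We quote~(\ref{lam_def}) only to identify \(\lambda_w\) with the quantity in~\cite{gan}. The proof uses nothing about \(\lambda_w\) except that it counts the words of weight \(w\) in an MDS code.

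\begin{theorem}\label{thm_main}
Let \(1 \leq k < n\) and let \(q \geq 3n\) be a prime power. Denote by \({\mathcal P}\) the collection of \([n,k]_q\)-codes and by \({\mathcal Q}\) the collection of those for which both of the following hold:\\
\((a1)\) \(A_w = 0\) for every \(1 \leq w \leq n-k-\frac{2n}{\log q}.\)\\
\((a2)\) \(\lambda_w\left(1-\frac{3n}{q}\right) \leq A_w \leq \lambda_w\left(1+\frac{3n}{q}\right)\) for every \(n-k+2 \leq w \leq n.\)\\
Then
\begin{equation}\label{q_est}
\#{\mathcal Q} \geq \#{\mathcal P}\cdot\left(1-\frac{1}{n}-\frac{1}{2^n}\right).
\end{equation}
\end{theorem}

Theorem~1 of~\cite{gan} assumes that \(\frac{1}{\sqrt{\log n}} \leq \frac{k}{n} \leq 1-\frac{1}{\sqrt{\log n}}\) and \(\frac{q}{n} \to \infty.\) It asserts that for all large \(n,\) a fraction at least \(1-\frac{18q}{n^2}\) of the codes satisfy \((a1)\) and satisfy \((a2)\) for \(w \geq n-k+5.\) This follows from Theorem~\ref{thm_main}, since those assumptions give \(1 \leq k < n\) and \(q \geq 3n\) for large \(n,\) and then \(\frac{1}{n}+\frac{1}{2^n} \leq \frac{2}{n} \leq \frac{18q}{n^2}.\) In addition, (\ref{q_est}) needs no condition on the rate and remains informative for \(q \geq n^2/18.\)

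The first subsection below contains a deterministic lemma, and the second applies it to a random code and to an MDS code.

\subsection*{Preliminary Estimates}
For a set \(S \subseteq \{1,\ldots,n\},\) let \({\mathcal C}(S)\) be the subspace of words of \({\mathcal C}\) whose support is contained in \(S.\) For \(0 \leq w \leq n\) define
\[
M_w := \binom{n}{w}q^{w-r} \quad\text{and}\quad \beta_w := \frac{1}{M_w}\sum_{\#S = w}\#{\mathcal C}(S).
\]
Thus \(\beta_w\) is the average of \(\#{\mathcal C}(S)\) over the sets of size \(w,\) divided by \(q^{w-r}.\)

\begin{lemma}\label{lem_beta}
For every \([n,k]_q\)-code and every \(1 \leq w \leq n,\) we have
\begin{equation}\label{sandwich}
1 \leq \beta_w \leq \beta_{w-1} \quad\text{and}\quad 1-\frac{n}{q}\,\beta_{w-1} \leq \frac{A_w}{M_w} \leq \beta_w.
\end{equation}
\end{lemma}

\emph{Proof of Lemma~\ref{lem_beta}}: Let \(\#S = w\) and let \(a(S)\) be the number of codewords with support exactly \(S.\) For \(i \in S,\) the space \({\mathcal C}(S \setminus \{i\})\) is the kernel of the linear form \(\mathbf{c} \mapsto c_i\) on \({\mathcal C}(S),\) and \(a(S)\) counts the words of \({\mathcal C}(S)\) that lie in none of these \(w\) kernels. Hence
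\[
\#{\mathcal C}(S) \leq q \cdot \#{\mathcal C}(S \setminus \{i\})
\]
and
\[
\#{\mathcal C}(S)-\sum_{j \in S}\#{\mathcal C}(S \setminus \{j\}) \leq a(S) \leq \#{\mathcal C}(S).
\]
Average over a uniformly chosen \(S\) of size \(w\) and a uniformly chosen \(i \in S,\) and divide by \(q^{w-r}.\) Since \(S \setminus \{i\}\) is uniform among the sets of size \(w-1,\) we obtain
\[
\beta_w \leq \beta_{w-1} \quad\text{and}\quad \beta_w-\frac{w}{q}\,\beta_{w-1} \leq \frac{A_w}{M_w} \leq \beta_w.
\]
The first inequality holds for every \(w,\) so \(\beta_w \geq \beta_n = q^k/q^{n-r} = 1.\) Together with \(w \leq n,\) this gives~(\ref{sandwich}).~\qed

\subsection*{Proof of Theorem~\ref{thm_main}}
Choose \({\mathcal C}\) uniformly from \({\mathcal P}.\) The group \(GL_n(\mathbb{F}_q)\) permutes \({\mathcal P}\) and is transitive on non-zero vectors, so each non-zero vector lies in \({\mathcal C}\) with the same probability \(\frac{q^k-1}{q^n-1} \leq q^{-r}.\) Therefore, for every set \(S,\)
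\begin{equation}\label{first_mom}
\mathbb{E}\left(\#{\mathcal C}(S)-1\right) \leq q^{\#S-r}.
\end{equation}

If \((a1)\) fails, then \({\mathcal C}(S)\) contains a non-zero word for some set \(S\) of size \(t := \lfloor r-\frac{2n}{\log q}\rfloor.\) There are at most \(2^n\) such sets, so by~(\ref{first_mom}) this has probability at most \(2^n q^{t-r} \leq 2^n e^{-2n} \leq 2^{-n}.\)

For \((a2),\) put \(\epsilon := \frac{n}{q} \leq \frac{1}{3}.\) The random variable \(\beta_{r+1}-1\) is non-negative by Lemma~\ref{lem_beta}, and its mean is at most \(\frac{1+q}{q}-1 = \frac{1}{q}\) by~(\ref{first_mom}). Markov's inequality gives
\begin{equation}\label{markov}
\mathbb{P}\left(\beta_{r+1} > 1+\epsilon\right) \leq \frac{1}{q\epsilon} = \frac{1}{n}.
\end{equation}
Suppose that \(\beta_{r+1} \leq 1+\epsilon\) and let \(r+2 \leq w \leq n.\) Lemma~\ref{lem_beta} gives \(\beta_w \leq \beta_{w-1} \leq 1+\epsilon \leq 2\) and so
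\[
1-2\epsilon \leq \frac{A_w}{M_w} \leq 1+\epsilon.
\]
In an MDS code, every set of size \(r\) contains the support of the zero word only. Such a code has \(\beta_r = 1,\) and so the same lemma gives \(\beta_w = \beta_{w-1} = 1\) for it and
\[
1-\epsilon \leq \frac{\lambda_w}{M_w} \leq 1.
\]
Dividing, and using \(\epsilon \leq \frac{1}{3}\) in the last step, we get
\[
1-2\epsilon \leq \frac{A_w}{\lambda_w} \leq \frac{1+\epsilon}{1-\epsilon} \leq 1+3\epsilon.
\]
Thus \((a2)\) holds outside the event in~(\ref{markov}). Adding the two failure probabilities proves~(\ref{q_est}).~\qed

\begin{thebibliography}{9}

\bibitem{macw} MacWilliams, F. J., Sloane, N. J. A.: The Theory of Error-Correcting Codes. North-Holland, Amsterdam (1977).

\bibitem{appu} Appuswamy, R., Bazzani, M., Congero, S., Connelly, J., Ekaireb, M., Zeger, K.: Probability of Super-Regular Matrices and MDS Codes over Finite Fields. arXiv:2603.20983 (2026).

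\bibitem{qiu} Qiu, J.: The MDS Probability of a Random Linear Code at Every Rate. arXiv:2612.33565 (2026).

\bibitem{gan} Ganesan, G.: Approximate MDS Property of Linear Codes. arXiv:2108.07651 (2021).

\bibitem{ash} Ashikhmin, A., Barg, A.: Binomial Moments of the Distance Distribution: Bounds and Applications. IEEE Transactions on Information Theory, vol. 45, pp. 438--452 (1999).

\bibitem{barg} Barg, A., Ashikhmin, A.: Binomial Moments of the Distance Distribution and the Probability of Undetected Error. Designs, Codes and Cryptography, vol. 16, pp. 103--116 (1999).

\bibitem{cheung} Cheung, K.-M.: The Weight Distribution and Randomness of Linear Codes. TDA Progress Report 42-97, Jet Propulsion Laboratory (1989).

\bibitem{sam} Samorodnitsky, A.: An Upper Bound on \(\ell_q\) Norms of Noisy Functions. arXiv:1809.09696 (2018).

\end{thebibliography}
\end{document}
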